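# Time-Varying Retrofit Controllers with One State per Fault Direction: Sharp Bounds on Transient Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the retrofit of a known discrete-time linear plant that is already stabilized by an unknown linear controller $K$. A fault at a known instant deflects the state within a $d$-dimensional subspace, and measurements are noise-free. We construct a single linear time-varying retrofit controller with at most $d$ states. It preserves stability for every such $K$ and attains the transient bound of Ishizaki, Koike, and Imura with the smallest possible tolerance. Its worst-case response is within a factor $\kappa_K$, the condition number of an explicit operator, of the best response obtainable from the same fault information, even by a nonlinear controller tailored to $K$. The factor drops to $(\kappa_K+\kappa_K^{-1})/2$ if the first local measurement determines the fault. In the worst case over plants, neither factor can be reduced by a deterministic controller, and the dimension $d$ cannot be reduced by a continuous one. For locally observable faults and gains frozen after a given time, we also show that the extra loss decays exponentially in the controller dimension.

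## I. Introduction

Large control systems, such as power networks, are usually upgraded while their existing controllers stay in service. A controller added to suppress a local fault should therefore be small, and it should remain safe when the existing controller is retuned. Its operator would also like to know how much performance these two requirements cost.

Ishizaki, Koike, and Imura [1] addressed the first two points by hierarchical state-space expansion. For a static preexisting controller $K$, their main result [1, Theorem 4] bounds the response to a unit local state deflection by
$$\|x\|_{l_2}\le\gamma_K\,\epsilon ,$$
where $\epsilon$ is a tolerance met on a projected model. Their controller has twice as many states as that model. The model must match two Krylov subspaces and must also be stable, and a systematic way to find a small one is left open. The bound does not indicate the distance from optimality, and the effect of dimension on performance is evaluated numerically.

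We strengthen this theorem in the same setting: a known plant, a deflection at a known instant, and noise-free measurements. Let $d$ be the dimension of the subspace of deflections.

- The bound holds with the same $\gamma_K$, with the smallest possible tolerance $\epsilon_\star$, and with at most $d$ controller states. The gains are time-varying. Krylov matching is unnecessary, and a stable design model always exists.
- A converse bound places this controller within a factor $\kappa_K$ of every controller that knows $K$ and has the same information about the fault. If the first local measurement determines the fault, the factor is $(\kappa_K+\kappa_K^{-1})/2$.
- In the worst case over plants, both factors are optimal among deterministic causal controllers, and $d$ is optimal among continuous ones.
- If the fault is locally observable and the gains must eventually be constant, the extra loss decays exponentially in the dimension. The worst-case exponent is exact when the fault is seen at once and there are $d$ input ports.

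Several later works are close to ours. Retrofit control was localized to a subsystem model in [2] and combined with approximate environment models in [3]. Time-invariant retrofit controllers were parameterized in [4], [5]. These works need only a subsystem model, and [3], [4] handle persistent disturbances, which we do not. Their performance estimates, including the two-sided one in [3, Proposition 2.3], concern a given controller and do not compare it with the best controller for the actual environment. Moreover, their output rectifiers can require the full order of the modeled system; see Section III-C. Comparison with a fully informed design follows Langbort and Delvenne [6].

Some of our tools are classical. The formula for $\epsilon_\star$ is an instance of Arveson's distance formula [7], and worst-case control of initial states is studied in [8]. The controller states evaluate parity relations [9], and Lemma 4 is Wielandt's inequality [10]. The use of the Borsuk–Ulam theorem comes from nonlinear approximation [11]. Proposition 10 uses a vector version of the delay approximation bound in [12]. Apart from the Borsuk–Ulam theorem and elementary linear quadratic theory, we prove what we use.

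Section II states the design problem. Section III constructs and analyzes the controller. Section IV proves sharpness by explicit examples, and Section V concludes.

*Notation:* We write $\|f\|_{l_2}^2=\sum_{t\ge0}\|f_t\|^2$ and $\|x\|_X^2=x^{\sf T}Xx$. A left inverse of $P$ is $P^\dagger$, and $e_{\mathcal J}$ collects the columns of $I$ indexed by $\mathcal J$. A matrix is stable if its spectral radius is less than one.

## II. Problem Formulation

### A. Motivating Example from Transport Dynamics

Consider a line of $M\ge2$ cells followed by an actuated cell,
$$h^1_{t+1}=0,\qquad h^k_{t+1}=h^{k-1}_t\quad(2\le k\le M),\qquad q_{t+1}=g\,h^M_t+u_t. \tag{1}$$
The fault sets $h^1_0=\alpha$, the measurement is $h^1_t$, and $K=0$.

Projection onto $(h^1,q)$ meets the matching conditions of [1] and gives a zero state matrix. The optimal input for this model is zero, which leaves the true response at $\sqrt{M+g^2}\,|\alpha|$. In contrast, a controller that stores $\alpha$ and applies $-g\alpha$ at time $M-1$ achieves $\sqrt M\,|\alpha|$.

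Thus, optimizing the tolerance on a projected model can leave the response arbitrarily far from optimal, although one controller state would suffice. This suggests separating the dimension of the controller from that of the design model.

### B. Description in General Form

Consider the $n$-dimensional system
$$\Sigma:\quad x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad u_t=v_t+e_{\mathcal J}\hat v_t. \tag{2}$$
Let $B_{\mathcal J}=Be_{\mathcal J}$ and $C_{\mathcal J}=e_{\mathcal J}^{\sf T}C$. After discarding redundant inputs, $B_{\mathcal J}$ has full column rank $m$. The deflection $x_0$ lies in a known subspace $\mathcal X$ of dimension $d\ge1$, whose unit ball is $\bar{\mathcal X}$.

The preexisting controller $K:y\mapsto v$ is linear and finite-dimensional, and starts at rest. It may be time-varying with bounded matrices. We call it *stabilizing* if its loop with $\Sigma$ is uniformly exponentially stable. A *retrofit controller* generates $\hat v$ causally from $C_{\mathcal J}x$ and $v$.

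The deflections that the first $t$ local measurements cannot detect form the subspace
$$\mathcal X_t=\{x\in\mathcal X: C_{\mathcal J}A^sx=0\ \text{ for }0\le s<t\}. \tag{3}$$
Let $\tau\ge1$ be the least integer such that $\mathcal X_t=\mathcal X_\tau$ for all $t\ge\tau$. The Cayley–Hamilton theorem gives $\tau\le n$.

### C. Retrofit Controller Design Problem

A map $\mathcal X\ni x_0\mapsto\hat v\in l_2$ is an *admissible law* if, for every $t$, two deflections whose difference lies in $\mathcal X_{t+1}$ give the same $\hat v_t$. Such a law may be nonlinear, may use unlimited memory, and may be chosen with knowledge of $K$.

The controllers of [1] see the plant only through samples of the rectified output
$$C_{\mathcal J}x_t-\sum_{s<t}C_{\mathcal J}A^{t-1-s}Bv_s=C_{\mathcal J}A^tx_0+\sum_{s<t}C_{\mathcal J}A^{t-1-s}B_{\mathcal J}\hat v_s. \tag{4}$$
By induction on $t$, they generate admissible laws.

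For a controller or law $\pi$, define
$$J_K(\pi)=\sup_{x_0\in\bar{\mathcal X}}\|x\|_{l_2},\qquad J_K^\star=\inf_{\pi\ \text{admissible}}J_K(\pi). \tag{5}$$

This benchmark has a stronger meaning when no output detects the fault earlier than the local ones, that is, when
$$CA^tx=0\quad\text{for all }t\ge0\text{ and }x\in\mathcal X_{t+1}. \tag{6}$$
Under (6), *every* deterministic causal controller that measures $y$ and $v$ and produces $\hat v\in l_2$ generates an admissible law. Indeed, if two deflections differ by an element of $\mathcal X_{t+1}$, induction on $s\le t$ shows that they give the same $y_s$, $v_s$, and $\hat v_s$. Condition (6) holds, for example, if $\mathcal X_1=\{0\}$. It is not assumed in Section III.

**Problem.** Find a retrofit controller $\pi$, independent of $K$, such that

1. the entire system is internally stable for every stabilizing $K$;
2. the guaranteed ratio $J_K(\pi)/J_K^\star$ is as small as possible;
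3. the dimension of $\pi$ is as small as possible.

## III. Retrofit Control System Design

### A. State-Space Expansion and Controller Realization

A *design model* is a pair $(P,\hat A)$ in which $P$ is left invertible, $\mathcal X+\operatorname{im}B_{\mathcal J}\subseteq\operatorname{im}P$, and $\hat A$ is any stable matrix of compatible size. Its dynamics is
$$\hat\xi_{t+1}=\hat A\hat\xi_t+\hat B\hat v_t,\qquad \hat\xi_0=P^\dagger x_0,\qquad \hat B=P^\dagger B_{\mathcal J}. \tag{7}$$
The models of [1], for which $\hat A=P^\dagger AP$, are design models. So is $P=I$ with any stable $\hat A$.

Following the hierarchical expansion of [1], define $W_Kf=\xi+Pf$, where
$$\xi_{t+1}=A\xi_t+Bv_t+(AP-P\hat A)f_t,\qquad v=K\bigl(C(\xi+Pf)\bigr),\qquad\xi_0=0. \tag{8}$$

**Proposition 1.** *For every stabilizing $K$, the linear operator $W_K$ is bounded on $l_2$. For all $x_0\in\mathcal X$ and $\hat v\in l_2$, the state of (2) is $x=W_K\hat\xi$.*

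*Proof.* System (8) is the stable loop of $\Sigma$ and $K$, driven by $f$ through bounded matrices. Hence $W_K$ is bounded. Since $P\hat B=B_{\mathcal J}$ and $P\hat\xi_0=x_0$, adding $P$ times (7) to (8) with $f=\hat\xi$ shows that $\xi+P\hat\xi$ solves (2). ∎

Define
$$\gamma_K=\sup_{\|f\|_{l_2}=1}\|W_Kf\|_{l_2},\qquad \underline\gamma_K=\inf_{\|f\|_{l_2}=1}\|W_Kf\|_{l_2},\qquad \kappa_K=\gamma_K/\underline\gamma_K. \tag{9}$$
For a static gain $K$, with $A_K=A+BKC$, the transfer matrix is
$$W_K(z)=(zI-A_K)^{-1}(A_KP-P\hat A)+P=(zI-A_K)^{-1}P(zI-\hat A). \tag{10}$$
In this case, $\gamma_K$ and $\underline\gamma_K$ are its extreme singular values on the unit circle, and $\underline\gamma_K>0$. For the models of [1], $\gamma_K$ is exactly the constant in [1, Theorem 4].

The next fact shows that the controller never needs to simulate the design model.

**Proposition 2.** *Let $U_t:\mathcal X\to\mathbb R^m$ be linear maps such that $U_t$ vanishes on $\mathcal X_{t+1}$ and $\|U_t\|=O(\rho^t)$ for some $\rho\in(0,1)$. There is a linear retrofit controller, with bounded time-varying gains and at most $d$ states, that produces $\hat v_t=U_tx_0$ for every $x_0\in\mathcal X$ and every signal $v$. The entire system is internally stable for every stabilizing $K$.*

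*Proof.* Scan the rows of $C_{\mathcal J},C_{\mathcal J}A,\dots,C_{\mathcal J}A^{\tau-1}$ in order. Keep a row if its restriction to $\mathcal X$ is independent of those already kept. This gives at most $d$ functionals $\ell_i(x)=c_iA^{t_i}x$, where $c_i$ is a row of $C_{\mathcal J}$ and $t_i<\tau$.

The $\ell_i$ with $t_i\le t$ form a basis of the functionals on $\mathcal X$ that vanish on $\mathcal X_{t+1}$. Therefore
$$U_tx=\sum_{i:\,t_i\le t}a_{t,i}\,\ell_i(x),\qquad \|a_{t,i}\|=O(\rho^t).$$
Assign one scalar state to each functional, with $\eta_{i,0}=0$ and
$$\eta_{i,t+1}=\begin{cases}\eta_{i,t}-c_iA^{t_i-1-t}Bu_t,&t<t_i,\\ \eta_{i,t}+c_ix_t,&t=t_i,\\ \rho\,\eta_{i,t},&t>t_i,\end{cases}\qquad\quad \hat v_t=\sum_{i:\,t_i\le t}\rho^{\,t_i-t}a_{t,i}\,\eta_{i,t+1}. \tag{11}$$
The terms defining $\hat v_t$ involve only $\eta_t$ and $C_{\mathcal J}x_t$. Thus, (11) is causal and has no algebraic loop, and its gains are bounded.

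Solving (2) gives
$$\eta_{i,t_i+1}=c_ix_{t_i}-\sum_{s<t_i}c_iA^{t_i-1-s}Bu_s=\ell_i(x_0).$$
Hence $\eta_{i,t+1}=\rho^{t-t_i}\ell_i(x_0)$ for $t\ge t_i$, and $\hat v_t=U_tx_0$.

For arbitrary initial states, $\eta_{t+1}=\rho\eta_t$ holds for all $t\ge\tau$. From that time on, the entire system is a cascade of two exponentially stable systems with bounded coupling. This proves internal stability. ∎

### B. Optimal Design with Performance Analysis

It remains to choose $U_t$. Let $\|\hat\xi_0\|_X^2$ be the minimum of $\|\hat\xi\|_{l_2}^2$ in (7) over $\hat v\in l_2$, and let $Q$ solve $\hat A^{\sf T}Q\hat A+I=Q$. Then $I\preceq X\preceq Q$. Put
$$R=\hat B^{\sf T}X\hat B,\qquad \hat F=-R^{-1}\hat B^{\sf T}X\hat A.$$
The Riccati equation for $X$ is equivalent to the identity
$$\|\zeta\|^2+\|\hat A\zeta+\hat Bw\|_X^2=\|\zeta\|_X^2+\|w-\hat F\zeta\|_R^2\quad\text{for all }\zeta,w. \tag{12}$$
Fix $\rho\in(0,1)$ such that $Q\preceq(1-\rho^2)^{-1}I$. Taking $w=\hat F\zeta$ in (12) gives
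$$\|(\hat A+\hat B\hat F)\zeta\|_X^2=\|\zeta\|_X^2-\|\zeta\|^2\le\rho^2\|\zeta\|_X^2. \tag{13}$$

If the input must vanish before time $t$, the minimum cost is $\|\hat\xi_0\|_{X_t}^2$, where
$$X_t=\sum_{s<t}(\hat A^s)^{\sf T}\hat A^s+(\hat A^t)^{\sf T}X\hat A^t.$$
Define
$$\epsilon_\star=\sup_{t\ge0}\ \max_{x\in\mathcal X_t,\ \|x\|\le1}\|P^\dagger x\|_{X_t}. \tag{14}$$
By (12) with $w=0$,
$$X_{t+1}=X_t+(\hat F\hat A^t)^{\sf T}R\,\hat F\hat A^t. \tag{15}$$
Thus $X_t$ increases to $Q$. All terms with $t\ge\tau$ in (14) can therefore be replaced by one term involving $\mathcal X_\tau$ and $Q$, so $\epsilon_\star$ is found from finitely many eigenvalue problems.

**Lemma 3.** *Every admissible law satisfies $\sup_{x_0\in\bar{\mathcal X}}\|\hat\xi\|_{l_2}\ge\epsilon_\star$. Conversely, there is a linear law $\hat v_t=U_tx_0$ that meets the hypotheses of Proposition 2 and satisfies $\|\hat\xi\|_{l_2}\le\epsilon_\star\|x_0\|$ for all $x_0\in\mathcal X$.*

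*Proof.* Let $x\in\mathcal X_t$ with $\|x\|\le1$. An admissible law applies the same inputs to $x$ and $-x$ before time $t$. Half the difference of the two trajectories is therefore a trajectory of (7) that starts at $P^\dagger x$ and has zero input before $t$. Its norm is at least $\|P^\dagger x\|_{X_t}$, and hence so is the norm of one of the two trajectories. This proves the first claim.

For the converse, say that a projector $\Pi$ on $\mathcal X$ *splits* a quadratic form $V$ if $V(x)=V(\Pi x)+V(x-\Pi x)$ for all $x$. A nonnegative form is split by some projector onto any given subspace. Indeed, in coordinates where the subspace is $\{x_2=0\}$, take
$$\Pi(x_1,x_2)=(x_1+V_{11}^{+}V_{12}x_2,\ 0),$$
where $V_{11}^+$ is the pseudoinverse. This works because nonnegativity implies $\operatorname{im}V_{12}\subseteq\operatorname{im}V_{11}$.

We construct nonnegative quadratic forms $V_t$ on $\mathcal X$ such that
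$$V_t(x)=\epsilon_\star^2\|x\|^2-\|P^\dagger x\|_{X_t}^2\quad\text{for }x\in\mathcal X_t. \tag{16}$$
Since $\mathcal X_0=\mathcal X$, this defines $V_0$, which is nonnegative by (14). Given $V_t$, choose a projector $\Pi_t$ onto $\mathcal X_{t+1}$ that splits it, and set
$$V_{t+1}(x)=V_t(x)-\|\hat F\hat A^tP^\dagger\Pi_tx\|_R^2.$$
By (15), relation (16) holds at $t+1$. By (14), $V_{t+1}$ is then nonnegative on $\mathcal X_{t+1}$. For general $x\in\mathcal X$,
$$V_{t+1}(x)=V_{t+1}(\Pi_tx)+V_t(x-\Pi_tx)\ge0,$$
which completes the induction. Since $V_{t+1}=V_t$ on $\ker\Pi_t$, the projector $\Pi_t$ also splits $V_{t+1}$. We may thus take $\Pi_t=\Pi_{\tau-1}$ for all $t\ge\tau-1$.

Now define
$$\hat v_t=\hat F\zeta_t,\qquad \zeta_t=\hat\xi_t-\hat A^tP^\dagger\Pi_tx_0. \tag{17}$$
Solving (7) gives
$$\zeta_t=\hat A^tP^\dagger(I-\Pi_t)x_0+\sum_{s<t}\hat A^{t-1-s}\hat B\hat v_s.$$
By induction, $\hat v_t=U_tx_0$ for a linear map $U_t$ that vanishes on $\mathcal X_{t+1}$. For $t\ge\tau-1$ we have $\zeta_{t+1}=(\hat A+\hat B\hat F)\zeta_t$, so (13) gives $\|U_t\|=O(\rho^t)$.

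Finally, $\hat v_t-\hat F\hat\xi_t=-\hat F\hat A^tP^\dagger\Pi_tx_0$. Summing (12) along the trajectory yields
$$\|\hat\xi\|_{l_2}^2=\|P^\dagger x_0\|_X^2+\sum_{t\ge0}\bigl(V_t(x_0)-V_{t+1}(x_0)\bigr)\le\|P^\dagger x_0\|_X^2+V_0(x_0)=\epsilon_\star^2\|x_0\|^2.\qquad∎$$

To transfer optimality from the model to the actual system, we also need to know how far $W_K$ can distort a right angle.

**Lemma 4.** *Suppose that $\underline\gamma_K>0$. If $f$ and $h$ are orthogonal in $l_2$, then*
$$\|W_Kf\|_{l_2}\le\frac{\kappa_K+\kappa_K^{-1}}2\,\|W_K(f+h)\|_{l_2}.$$

*Proof.* We may assume $f,h\ne0$. Rescale them to $\tilde f,\tilde h$ whose images have unit norm, and let $c=\langle W_K\tilde f,W_K\tilde h\rangle$. Since $\tilde f+\tilde h$ and $\tilde f-\tilde h$ have equal norms, (9) gives $1+|c|\le\kappa_K^2(1-|c|)$. Hence $1-c^2\ge4/(\kappa_K+\kappa_K^{-1})^2$. The claim follows from $\|W_K(f+h)\|_{l_2}^2\ge(1-c^2)\|W_Kf\|_{l_2}^2$. ∎

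We can now state the main result.

**Theorem 5.** *Fix a design model, and let $\pi_\star$ be the realization (11) of the law (17). This linear time-varying retrofit controller has at most $d$ states and does not depend on $K$. For every stabilizing $K$, the following statements hold.*

*(i) The entire system is internally stable.*

*(ii) The worst-case response satisfies*
$$\underline\gamma_K\,\epsilon_\star\ \le\ J_K^\star\ \le\ J_K(\pi_\star)\ \le\ \gamma_K\,\epsilon_\star. \tag{18}$$
*In particular, $J_K(\pi_\star)\le\kappa_KJ_K^\star$ if $\underline\gamma_K>0$, which is always the case for static $K$.*

*(iii) Suppose that $\mathcal X_1=\{0\}$ and $\underline\gamma_K>0$. For any $x_0\in\mathcal X$, let $x$ be the response under $\pi_\star$, and let $x'$ be the response under any input $\hat v'\in l_2$. Then*
$$\|x\|_{l_2}\le\frac{\kappa_K+\kappa_K^{-1}}2\,\|x'\|_{l_2}. \tag{19}$$

*Proof.* Proposition 2 and Lemma 3 give the dimension and (i). By Proposition 1, every admissible law satisfies
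$$\underline\gamma_K\|\hat\xi\|_{l_2}\le\|x\|_{l_2}\le\gamma_K\|\hat\xi\|_{l_2}.$$
The two parts of Lemma 3 give the outer inequalities in (18). The middle one holds because (17) is admissible.

If $\mathcal X_1=\{0\}$, then $\Pi_t=0$ and (17) reads $\hat v_t=\hat F\hat\xi_t$. Thus $\hat\xi$ has least norm in the affine space of $l_2$ trajectories of (7) starting at $P^\dagger x_0$. It is therefore orthogonal to $\hat\xi'-\hat\xi$, where $\hat\xi'$ is the trajectory under $\hat v'$. Lemma 4 and Proposition 1 give (19). ∎

To compare with [1], take any projection and feedback gains covered by its Theorem 4. That controller has $2\operatorname{rank}P\ge2d$ states. It generates an admissible law with $\|\hat\xi\|_{l_2}\le\epsilon$ on $\bar{\mathcal X}$ [1, Lemma 3], so our Lemma 3 gives $\epsilon_\star\le\epsilon$. Hence the upper bound in (18) is never worse than that of [1], and it is attained with at most $d$ states.

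The theorem also certifies improvement of the actual response. Let $\epsilon_0=\max_{x\in\bar{\mathcal X}}\|P^\dagger x\|_Q$. Without retrofit control, $J_K(0)\ge\underline\gamma_K\epsilon_0$. Thus $J_K(\pi_\star)<J_K(0)$ whenever $\kappa_K<\epsilon_0/\epsilon_\star$.

### C. Remarks on Implementation

The first remark concerns the design model. Its size no longer affects the controller dimension, so we may take $P=I$. In the spirit of [3], let $\hat A=A_{K_0}$ for a nominal static stabilizing gain $K_0$. Then $W_{K_0}=I$, and $\pi_\star$ is exactly optimal at $K_0$. For another static gain such that
$$\delta=\|(zI-A_{K_0})^{-1}B(K-K_0)C\|_{h_\infty}<1,$$
formula (10) gives $\|W_K^{-1}-I\|_{h_\infty}=\delta$. Therefore $\kappa_K\le(1+\delta)/(1-\delta)$, and the factor in (19) is at most $(1+\delta^2)/(1-\delta^2)$.

The second remark concerns time invariance. With a single local output, a time-invariant output-rectifying controller [4] has the form $\hat K\,[\,1\ \ {-G}\,]$, where $G=C_{\mathcal J}(zI-A)^{-1}B$. Suppose that it is nonzero and has $\hat n$ states. Then one of its rows is $[\,p_0\ \ p\,]/\chi$, with polynomials of degree at most $\hat n$ and $p_0\ne0$. The row vector $G=-p/p_0$ thus has McMillan degree at most $\hat n$. If $(A,B,C_{\mathcal J})$ is minimal, such a controller needs $n$ states, whereas $\pi_\star$ needs at most $d$.

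The third remark concerns the gain schedule, which in (11) runs for all time. In [1, Section III-C], time-varying gains are allowed on a finite initial interval only. The next result bounds the cost of this restriction.

**Proposition 6.** *Suppose that $\mathcal X_\tau=\{0\}$, and let $T\ge\tau$ and $N\ge0$ be integers. There is a linear retrofit controller $\pi_{T,N}$, independent of $K$, with at most $\max\{d,\ N\min(d,m)\}$ states and constant matrices for $t\ge T$. For every stabilizing $K$, it preserves internal stability and satisfies*
$$J_K(\pi_{T,N})^2\le\gamma_K^2\,\epsilon_\star^2\left(1+\frac{\rho^{2(T+N-\tau+2)}}{1-\rho^2}\right). \tag{20}$$

*Proof.* We apply $U_tx_0$ for $t<T+N$ and zero afterwards. Run (11) for $t<T$. Since $\mathcal X_\tau=\{0\}$, the deflection $x_0$ is a linear function of $\eta_T$. In the update from $T-1$ to $T$, we can therefore load either of two shift registers of length $N$:

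- One with $m$-dimensional cells holds $U_Tx_0,\dots,U_{T+N-1}x_0$ and outputs them in turn.
- One with $d$-dimensional cells passes $x_0$ along and has output matrix $[U_T\ \cdots\ U_{T+N-1}]$.

Choose the smaller. It is autonomous and nilpotent, so internal stability follows as in Proposition 2.

Let $\hat\xi$ be the untruncated model trajectory. For $t\ge\tau-1$ we have $\Pi_t=0$ and $\hat v_t=\hat F\hat\xi_t$. Truncation therefore adds exactly $\|\hat\xi_{T+N}\|_{Q-X}^2$ to its squared norm. By (13),
$$\|\hat\xi_{T+N}\|^2\le\rho^{2(T+N-\tau+1)}\|\hat\xi_{\tau-1}\|_X^2\le\rho^{2(T+N-\tau+1)}\|\hat\xi\|_{l_2}^2.$$
Since $Q-X\preceq\rho^2(1-\rho^2)^{-1}I$, Lemma 3 and Proposition 1 give (20). ∎

### D. Generalization

Controller (11) has direct feedthrough from the local output, but this can be removed. The proof of Lemma 3 applies to any decreasing chain of subspaces starting at $\mathcal X$. For the delayed chain $\mathcal X,\mathcal X_0,\mathcal X_1,\dots$, the map $U_t$ involves only functionals with $t_i<t$, so (11) has no feedthrough. The controllers of [1] are admissible for the delayed chain, so the corresponding optimal tolerance is still at most $\epsilon$.

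For the mean-square response, the smaller factor in (19) holds without any condition on $\mathcal X_1$.

**Proposition 7.** *Let $x_0$ be standard Gaussian on $\mathcal X$. There is a linear time-varying retrofit controller with at most $d$ states, independent of $K$, that preserves internal stability. For every stabilizing $K$ with $\underline\gamma_K>0$, it satisfies*
$$\mathbb E\|x\|_{l_2}^2\le\Bigl(\frac{\kappa_K+\kappa_K^{-1}}2\Bigr)^2\,\mathbb E\|x'\|_{l_2}^2,$$
*where $x'$ is the response under any measurable admissible law.*

*Proof.* Choose an orthonormal basis $b_1,\dots,b_d$ of $\mathcal X$ such that each $\mathcal X_t$ is spanned by a subset of it, and write $x_0=\sum_i\alpha_ib_i$. Let $\mathcal U_i$ be the space of $l_2$ inputs that vanish at every $t$ with $b_i\in\mathcal X_{t+1}$.

Define $(U_tb_i)_{t\ge0}$ as the minimizer of $\|\hat\xi\|_{l_2}$ over $\mathcal U_i$ for $x_0=b_i$. This input is zero while $b_i\in\mathcal X_{t+1}$ and equals $\hat F\hat\xi_t$ afterwards, so Proposition 2 applies. If $x^{(i)}$ is the resulting response to $b_i$, then $\mathbb E\|x\|_{l_2}^2=\sum_i\|x^{(i)}\|_{l_2}^2$.

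Consider a competing law with finite mean-square response. Its input $\hat v'$ also has finite mean-square norm, since $\underline\gamma_K>0$ and $\hat B$ is injective. If $b_i\in\mathcal X_{t+1}$, then $\hat v'_t$ does not depend on $\alpha_i$. Hence $\mathbb E[\alpha_i\hat v']\in\mathcal U_i$, and $\mathbb E[\alpha_ix']$ is the response to this input and the deflection $b_i$. The orthogonality argument for (19) gives
$$\|x^{(i)}\|_{l_2}\le\frac{\kappa_K+\kappa_K^{-1}}2\,\|\mathbb E[\alpha_ix']\|_{l_2}.$$
Square, sum over $i$, and use Bessel's inequality $\sum_i\|\mathbb E[\alpha_ix']\|_{l_2}^2\le\mathbb E\|x'\|_{l_2}^2$. ∎

## IV. Worst-Case Examples

We now show that these guarantees cannot be improved uniformly over plants. In every example, $A$ is nilpotent, condition (6) holds, and the design model is $(I,A)$.

### A. Sharpness of the Performance Factors

A competing controller might try to learn $K$ from $v$. The following plants use transport delays to force its decisions before learning is possible.

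**Proposition 8.** *Let $\kappa>1$.*

*(a) For every $c<\kappa$, there are a plant and finitely many static stabilizing controllers $K$, each with $\kappa_K=\kappa$, having the following property. Every deterministic causal controller $\pi$ that measures $y$ and $v$ satisfies $J_K(\pi)>cJ_K^\star$ for at least one of these $K$.*

*(b) For every $c<(\kappa+\kappa^{-1})/2$, the same holds for a plant with $d=1$ and $\mathcal X_1=\{0\}$.*

*Proof.* Put $\beta=(\kappa-1)/(\kappa+1)$. Both plants consist of finite delay lines with joint state $h$, followed by
$$q_{t+1}=g\,s_t+u'_t,$$
where $s_t$ is a linear function of $h_t$. The deflection and the ports $\mathcal J$ belong to the delay lines. The remaining ports have input $u'$ and output $q$.

The preexisting controller uses only these remaining ports. It applies $u'_t=\beta\Omega q_t$, where $\Omega$ is symmetric and orthogonal. It is stabilizing, and (10) gives
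$$W_K(z)=\operatorname{diag}\bigl(I,\ z(zI-\beta\Omega)^{-1}\bigr).$$
Thus $\gamma_K=(1-\beta)^{-1}$, $\underline\gamma_K=(1+\beta)^{-1}$, and $\kappa_K=\kappa$.

Let $\mathcal I=\{t_0,\dots,t_0+L-1\}$ and $\Phi=(I-\beta\Omega)^{-2}$. If $s_t=a\,1_{\mathcal I}(t)$, then diagonalizing $\Omega$ and summing geometric series gives
$$\|q\|_{l_2}^2=g^2\bigl(L\,a^{\sf T}\Phi a+O(\|a\|^2)\bigr), \tag{21}$$
with an implied constant depending only on $\beta$. The same estimate holds for the sum over $t\le t_0+L$. Under a fixed input law, $h$ does not depend on $g$, so its contribution to the upper bounds below becomes negligible as $g\to\infty$.

*(a)* Let the deflection place $\alpha_i$ in the first cell of the $i$th of $d$ delay lines, and take $t_0=2dL$. A tap on that line gives the local output $\alpha_i$ at time $iL$ and zero at all other times. Summing $L$ later cells, and passing each input through a separate delay line, we arrange that
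$$s_{i,t}=\alpha_i1_{\mathcal I}(t)+\hat v_{i,\,t-t_0+(i-1)L},$$
where inputs at negative times are zero. The preexisting controllers are given by
$$\Omega=2ww^{\sf T}-I,\qquad w\in\{\pm d^{-1/2}\}^d.$$
For every input, $q_t=0$ and $v_t=0$ for $t\le dL$. Therefore (6) holds, and the actions of $\pi$ up to time $dL$ do not depend on $w$.

On $\mathcal I$, the signal $s_i$ is affected only by the inputs $\hat v_{i,t}$ with $(i-1)L\le t<iL$. Their sum $\sigma_i$ depends only on $\alpha_1,\dots,\alpha_{i-1}$. Choose $\alpha_i=\pm d^{-1/2}$ successively so that $\alpha_i\sigma_i\ge0$, and then take $w=\alpha$. The scalar $p_t=w^{\sf T}q_t$ satisfies $p_{t+1}-\beta p_t=gw^{\sf T}s_t$. Summing over $\mathcal I$ gives
$$gL\le g\sum_i\alpha_i(L\alpha_i+\sigma_i)=p_{t_0+L}-\beta p_{t_0}+(1-\beta)\sum_{t=t_0+1}^{t_0+L-1}p_t.$$
The Cauchy–Schwarz inequality now yields
$$J_K(\pi)^2\ge\frac{g^2L^2}{(1-\beta)^2L+2\beta}. \tag{22}$$

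To bound $J_K^\star$, factor
$$(1+\beta)^2\Phi=I+(\kappa^2-1)ww^{\sf T}=\Lambda^{\sf T}D\Lambda,$$
where $\Lambda$ is unit lower triangular and $D$ is positive diagonal. Comparing diagonal entries gives $D_{ii}\le1+(\kappa^2-1)/d$.

The $i$th entry of $(\Lambda^{-1}-I)\alpha$ depends only on $\alpha_1,\dots,\alpha_{i-1}$. Applying it to port $i$ during $(i-1)L\le t<iL$, and zero otherwise, is thus an admissible law. It produces $s_t=\Lambda^{-1}\alpha\,1_{\mathcal I}(t)$. By (21),
$$\limsup_{g\to\infty}\frac{(J_K^\star)^2}{g^2}\le\frac{L}{(1+\beta)^2}\Bigl(1+\frac{\kappa^2-1}d\Bigr)+O(1),$$
uniformly over the finitely many $w$. Combine this with (22), and let $g\to\infty$ and then $L\to\infty$. The resulting lower bound on $J_K(\pi)/J_K^\star$ is independent of $\pi$ and tends to
$$\frac{\kappa}{\sqrt{1+(\kappa^2-1)/d}}.$$
This exceeds $c$ for large $d$.

*(b)* Let the scalar deflection $\alpha$ be measured at time zero. Take $t_0=L$ and
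$$s_t=\begin{bmatrix}\alpha1_{\mathcal I}(t)\\ \hat v_{t-L}\end{bmatrix},\qquad \Omega_\pm=\pm\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
Since $q_t=0$ for $t\le L$, the inputs before time $L$ do not depend on the sign. Together with $\alpha$, they determine the responses $q^\pm_t$ for $t\le2L$.

On this interval, write $q^+=q^{\rm f}+q^{\rm c}$, where the two terms are the responses to the first and second entries of $s$. Conjugation by $\operatorname{diag}(1,-1)$ turns $\Omega_-$ into $\Omega_+$, so $\operatorname{diag}(1,-1)q^-=q^{\rm f}-q^{\rm c}$. The parallelogram law and (21) give
$$\frac12\sum_\pm\|q^\pm\|_{l_2}^2\ge\sum_{t\le2L}\|q^{\rm f}_t\|^2=g^2\alpha^2\bigl(L\Phi_{11}+O(1)\bigr). \tag{23}$$

A law that knows the sign can apply $-\alpha\Phi_{12}/\Phi_{22}$ for $t<L$ and zero afterwards. It obtains
$$\|q\|_{l_2}^2=g^2\alpha^2\bigl(L\det\Phi/\Phi_{22}+O(1)\bigr).$$
For both signs,
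$$\Phi_{11}=\Phi_{22}=\tfrac12\bigl((1-\beta)^{-2}+(1+\beta)^{-2}\bigr),\qquad\det\Phi=(1-\beta^2)^{-2}.$$
As $g\to\infty$ and then $L\to\infty$, the lower bound on the ratio tends to $\Phi_{11}/\sqrt{\det\Phi}=(\kappa+\kappa^{-1})/2$. ∎

Since (23) holds for each $\alpha$, taking expectations shows that the factor in Proposition 7 is also sharp.

### B. Trade-Off Between Dimension and Performance

In the next two examples $K=0$, so $\kappa_K=1$ and $\pi_\star$ is exactly optimal. The first shows that removing a single state can make the loss unbounded.

**Proposition 9.** *For every $d\ge1$ and $g>0$, there is a single-input single-output plant with $\dim\mathcal X=d$ that has the following property for $K=0$. Every retrofit controller with fewer than $d$ states, a fixed initial state, and continuous, possibly time-varying, update and output maps satisfies*
$$J_K(\pi)\ge\frac{g}{\sqrt{2d}}\,J_K^\star.$$

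*Proof.* Use (1) with $M=2d$ and output $h^d$, and let $\mathcal X$ consist of the deflections of the first $d$ cells. The outputs before time $d$ determine $x_0$, and all later outputs vanish. The law $\hat v_t=-gh^{2d}_t$ is admissible and keeps $q=0$, so $J_K^\star\le\sqrt{2d}$.

The controller state at time $d$ is a continuous function of $x_0$ with values in $\mathbb R^{d-1}$. By the Borsuk–Ulam theorem, it takes the same value at two opposite unit vectors $\pm x_0$. These deflections receive the same inputs for all $t\ge d$. Their $q$-trajectories therefore differ by at least $2g$ in $l_2$, so $J_K(\pi)\ge g$. ∎

The second example treats gains that are eventually constant.

**Proposition 10.** *For all integers $d,T,N\ge1$ and every $\rho\in(0,1)$, there is a plant with $m=\dim\mathcal X=d$, $\mathcal X_1=\{0\}$, and $Q\preceq(1-\rho^2)^{-1}I$ that has the following property for $K=0$. Every linear retrofit controller with at most $dN$ states and constant matrices for $t\ge T$ satisfies*
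$$J_K(\pi)^2\ge(J_K^\star)^2\left(1+\frac{(1-\rho^2)\,\rho^{2(T+N+1)}}{N+1}\right). \tag{24}$$

*Proof.* Let $M=T+N+1$, and take cells $h^0,\dots,h^M\in\mathbb R^d$ with
$$h^0_{t+1}=0,\qquad h^k_{t+1}=\rho h^{k-1}_t\quad(0<k<M),\qquad h^M_{t+1}=\rho h^{M-1}_t+u_t.$$
The deflection is $h^0_0=\alpha$, and $y=h^0$. Since $\|A\|=\rho$, the bound on $Q$ holds. Direct calculation gives
$$\|x\|_{l_2}^2=\|\alpha\|^2\sum_{k<M}\rho^{2k}+\sum_{t\ge0}\bigl\|\hat v_t+\rho^M\alpha\,1_{\{T+N\}}(t)\bigr\|^2. \tag{25}$$
Hence $(J_K^\star)^2=\sum_{k<M}\rho^{2k}\le(1-\rho^2)^{-1}$.

We may assume $J_K(\pi)<\infty$. For $t\ge T$ the controller receives only zeros. Thus $(\hat v_{T+k})_{k\ge0}$ lies in the space $\mathcal S$ of its square-summable free responses. This space has dimension at most $dN$ and is invariant under the left shift.

Let $p_{i,k}$ be the squared norm of the orthogonal projection onto $\mathcal S$ of the unit impulse in channel $i$ at index $k$. Then
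$$\sum_{i,k}p_{i,k}=\dim\mathcal S,\qquad p_{i,k}=\sup\{|f_{i,k}|^2: f\in\mathcal S,\ \|f\|_{l_2}\le1\}.$$
The left shift does not increase norms, so $p_{i,k}\ge p_{i,k+1}$. Therefore $(N+1)\sum_ip_{i,N}\le dN$, and some $i$ has $p_{i,N}\le N/(N+1)$. For $\alpha=e_i$, the last sum in (25) is at least $\rho^{2M}(1-p_{i,N})\ge\rho^{2M}/(N+1)$. This proves (24). ∎

Consider the class of stable plants with $K=0$, $m=d$, $\mathcal X_1=\{0\}$, and $Q\preceq(1-\rho^2)^{-1}I$. By Propositions 6 and 10, the worst-case relative excess in $J_K^2$ of the best linear controller with $dN$ states and gains frozen at time $T$ lies between
$$\frac{1-\rho^2}{N+1}\,\rho^{2(T+N+1)}\qquad\text{and}\qquad\frac{1}{1-\rho^2}\,\rho^{2(T+N+1)}.$$
In the exponent, one more scheduled time step is worth exactly $d$ more states.

## V. Concluding Remarks

We have shown that a time-varying retrofit controller needs at most one state per fault direction to attain the optimal form of the transient bound in [1]. Relative to admissible laws that know the preexisting controller, it loses at most a factor $\kappa_K$, or $(\kappa_K+\kappa_K^{-1})/2$ when the fault is determined at once. The examples show that these factors and this dimension are optimal in the worst case over plants.

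The performance results require an exact plant model, a known fault instant, and noise-free measurements. In particular, the functionals in (11) may be poorly conditioned when the fault is weakly observable. The dimension required under measurement noise or repeated faults remains open.
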